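# How to Debate When You Are Sometimes Wrong: Budgets and Audits for Recursive AI Debate

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive debate lets a weak judge supervise a strong AI by descending through a tree of sub-claims. Li, Xun, Chen and Brown-Cohen recently gave a protocol with worst-case guarantees that uses $O(\rho^d)$ queries, where $d$ is the depth of the tree and $\rho$ bounds the fractional block sensitivity of each step. Their theorem requires the honest debater to be right about every sub-claim, and their bounds match only when all steps are equally sensitive. We remove both restrictions. First, we replace $\rho^d$ by the fractional block sensitivity of the whole tree, which can be exponentially smaller and meets the known lower bound on every tree with distinct leaves and non-constant steps. Second, we give a protocol in which the honest debater may spend any fraction $\varepsilon<1$ of her margin on mistakes at every step. It still costs $O(\rho^d)$ when $\varepsilon\le d^{-5}$, and it costs $O_\varepsilon(\rho)^d$ in general. Finally, when the debater can be rewound, we determine the optimal cost per level. For large $\rho$ it is $(1+o(1))\,\rho/(1-\varepsilon+\varepsilon\ln\varepsilon)$.

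## 1 Introduction

AI systems now produce work that no single person has time to check. Training them safely calls for *scalable oversight*, in which a small amount of human judgment is turned into a reliable verdict on a very large argument.

Consider an agent asked whether a treatment is safe. Its conclusion rests on findings about many patient groups, each finding rests on many studies, and each study rests on many records. Some steps of this argument are delicate and others are routine. A capable and honest agent will also misread a few studies, and this need not invalidate its conclusion. We would like to spend effort where the argument is delicate, and to distinguish scattered mistakes from those that overturn the result.

In *AI debate* [ICA18], one agent, Alice, breaks a claim into sub-claims, and an opponent, Bob, chooses one to pursue. The main obstacle is *obfuscation* [Bar20]: Bob may be unable to locate the false sub-claim. Prover-estimator debate [BIP+26] overcomes this on average for stable arguments. The *FBS debate* of Li, Xun, Chen and Brown-Cohen [LXCB26] overcomes it in the worst case. If every step has fractional block sensitivity at most $\rho$ and Alice answers every sub-claim correctly, she always wins. If her top-level claim is false, she loses with probability at least $\rho^{-d}$.

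That theorem does not cover our example. It prices every step as if it were the most sensitive one, and it makes no allowance for honest mistakes. In this paper we address both issues while keeping worst-case soundness.

### 1.1 Our Results

For a decomposition tree $\mathcal T$, let $\rho_{\mathcal T}$ be the fractional block sensitivity, at the true leaf values, of the function computed by the whole tree. It is at most $\rho^d$ and can be as small as $d+1$ on trees where FBS debate needs $\Omega(2^d)$ runs.

**Theorem 1.1.** *There is a one-query protocol in which Alice announces a budget $C$ and any false claim loses with probability at least $1/C$. On every tree with distinct leaf queries and non-constant aggregators, an honest Alice can always win with $C=\rho_{\mathcal T}$.*

By a lower bound of [LXCB26], no one-query protocol has advantage above $1/\rho_{\mathcal T}$. So Theorem 1.1 is exactly optimal on each such tree.

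Our main result concerns mistakes. At each step Alice puts total weight at most $\rho$ on her sub-claims, in such a way that any set of errors able to overturn the step has weight at least $1$. Call a leaf *reliable* if she is right about it. Call a step reliable if its unreliable sub-claims have total weight at most $\varepsilon$. Below an unreliable sub-claim she may be wrong about everything. An argument is *$\varepsilon$-reliable* if its root is reliable.

The hypothesis of [LXCB26] is the case $\varepsilon=0$. At $\varepsilon=1$ a reliable claim can be false, so $[0,1)$ is the full meaningful range. Throughout, let
$$\psi(\varepsilon)=1-\varepsilon+\varepsilon\ln\varepsilon,\qquad \psi(0)=1 .$$

**Theorem 1.2 (Main).** *Let $0<\varepsilon<1$ and $\rho\ge1$. There is a protocol that accepts every $\varepsilon$-reliable argument of depth $d$ and rejects every false claim, each with probability at least $2/3$. For any width of the tree, it makes the following number of queries.*

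1. *For small $\varepsilon$, it makes $O\big((\rho(1+O(\varepsilon^{1/5})))^d\big)$ queries. This is $O(\rho^d)$ when $\varepsilon\le d^{-5}$.*
2. *For every fixed $\varepsilon$, it makes $O_\varepsilon(\rho)^d$ queries.*
3. *If Alice can be rewound, it makes $O_\varepsilon\big(((1+o(1))\rho/\psi(\varepsilon))^d\big)$ queries, where $o(1)\to0$ as $\rho\to\infty$.*

Parts 1 and 2 are sound against a fully adaptive Alice, as in [LXCB26]. The protocol uses trusted coins. It also works with budgets, in which case the root budget replaces $\rho^d$ (Corollary 4.7).

**Theorem 1.3.** *Let $\rho\ge2$, $0<\varepsilon<1$ and*
$$0<\Lambda<\Lambda^*:=\Big(1-\frac{\varepsilon}{\rho}\Big)\Big(1+\frac{\rho-1}{\psi(\varepsilon)}\Big).$$
*For some width $q$ and every $d\ge1$, any protocol with the guarantees of Theorem 1.2 makes at least $\Lambda^{d-1}/8$ queries, even with rewinding.*

Hence the constant $1/\psi(\varepsilon)$ in part 3 is optimal. For fixed $\rho\ge 2$, a cost of $O(\rho^d)$ forces $\varepsilon=O(1/d)$, so part 1 is optimal up to the exponent $5$.

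### 1.2 Technical Overview

**Budgets.** Alice attaches a budget to each sub-claim, and Bob samples sub-claims in proportion to weight times budget. She gains nothing by misreporting a budget. A small one makes a sub-claim less likely to be chosen, but obliges her to defend it with a less sensitive argument. The two effects cancel.

**Why counting mistakes fails.** Suppose each step has $q$ sub-claims and holds if fewer than $q/\rho$ of them are false. Alice asserts every sub-claim. A liar needs only $q/\rho$ false children under each false node, and so is wrong on a $\rho^{-d}$ fraction of the leaves. An $\varepsilon$-reliable Alice can be wrong on an $\varepsilon/\rho$ fraction. Once $\varepsilon>\rho^{1-d}$, she loses FBS debate *more often than the liar*. A tolerant protocol must therefore examine how the errors cluster. Verifying a sample of children recursively does this, but a direct implementation loses at least a constant factor at each of the $d$ levels.

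**Audits.** We recurse on a deliberately weak test, an *audit*, which catches a false claim with only a small probability $\delta$. Its cost is nearly proportional to $\delta$, so little is wasted. An audit samples a Poisson number of children. Each child confirmed as faulty is a *strike*, and each strike triggers a further batch of samples. Alice passes when the batches die out. This branching process is subcritical for a reliable claim. For a false claim it survives with probability at least $\delta$, whatever Alice does.

**Containing unreliable subtrees.** An unreliable child could make an audit run for a very long time, so we cap the work. Caps create false alarms, and we suppress these by re-auditing before recording a strike. A further problem is that a badly wrong child fails far more often than $\delta$, and so counts for more than a barely false one. With rewinding we can measure its failure rate and discount it. This yields the sharp constant.

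**The lower bound.** We compare random trees whose children are corrupted at rates near $\varepsilon/\rho$ and near $1/\rho$. A data-processing inequality shows that the information gained per query shrinks by a factor of nearly $\Lambda^*$ at each level.

## 2 Related work

Debate was proposed in [ICA18] and adapted to efficient debaters in [BIP24]. Prover-estimator debate [BIP+26] lets the honest prover fail on a fraction of inputs, but on the other inputs it needs all her answers to be correct. Springer and van Wijland [SW26] construct the estimator efficiently under additional assumptions, again with a correct honest prover. The closest work is [LXCB26], whose model and local sampling argument we build on. Single-prover protocols for robust oracle circuits appear in [CKX26] and [GKRX26]. The latter introduces the rewinding model that we use.

Fractional block sensitivity was introduced in [Tal13, GSS16] and is essentially the randomized certificate complexity of [Aar08]. Gilmer, Saks and Srinivasan [GSS16, Proposition 5 and Lemma 6] show that an optimal fractional certificate of a composed function factors along the tree. That fact is the combinatorial core of Theorem 1.1. Our addition is a way to use it online with an untrusted prover.

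The audit is a recursive form of Wald's sequential test [Wal45]. Retesting suspicious answers is familiar from noisy computation [FRPU94]. The lower bound follows the general method of information decay across levels [ES99], and Ben-David and Blais [BB20] use related divergence arguments to study composition with gap majority. We are not aware of earlier work that determines the cost per level of tolerant verification.

## 3 Preliminaries

### 3.1 Complexity-theoretic framework

Human judgment is a Boolean oracle $\mathcal O$, and the debate concerns the value $L(x)\in\{0,1\}$ of a language $L$. We count the oracle queries made by the protocol. A dishonest debater has unlimited power. In the *rewinding* model [GKRX26], the judge may restore Alice to an earlier state, after which she remembers nothing of the intervening interaction.

### 3.2 Recursively decomposable problems

We use the framework of [LXCB26]. A fixed *aggregator* $M_D$ of width $q$ accepts or rejects a decomposition of a problem $\hat x$ into sub-problems $y=(y_1,\dots,y_q)$. If it accepts, then the Boolean function $\phi=M_D(\hat x,y,\cdot)$ satisfies
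$$\phi(L(y_1),\dots,L(y_q))=L(\hat x).$$
The input sits at level $d$, and decomposing lowers the level by one. Each level-$0$ problem must come with an oracle query whose answer is its value. We call a decomposition *admissible* if $M_D$ accepts it and, at level $1$, its sub-problems come with such queries.

A *decomposition tree* $\mathcal T$ fixes an admissible decomposition at every internal node $u$. We write $\phi_u$ for the local function and $z_u$ for the true values of the children. We write $F_u$ for the function that the subtree at $u$ computes from the answers to its leaf queries.

### 3.3 Fractional block sensitivity

A set $B$ of coordinates is a *sensitive block* of $f$ at $z$ if flipping $z$ on $B$ changes $f(z)$. A *cover* is a vector $t\ge0$ with $t(B):=\sum_{i\in B}t_i\ge1$ for every sensitive block. By LP duality, the fractional block sensitivity $\operatorname{fbs}_z(f)$ is the least total weight of a cover. We write $\rho_u$ for the fractional block sensitivity of $F_u$ at the true leaf values, and $\rho_{\mathcal T}$ for its value at the root.

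### 3.4 Claims and plans

**Definition 3.1.** A *claim* is a triple $(\hat x,A,C)$ consisting of a problem, an answer and a budget $C\ge1$. It is *true* if $A=L(\hat x)$. A *legal move* on a claim above level $0$ consists of an admissible decomposition $y$, child claims $(y_i,z_i,C_i)$ and a cover $t$ of $\phi$ at $z$, such that
$$\phi(z)=A\qquad\text{and}\qquad\sum_i t_iC_i\le C .$$

Legality does not depend on which claims are true. The judge can check every condition directly except that $t$ is a cover. Bob can refute that condition by naming a sensitive block of weight below $1$.

**Lemma 3.2** (as in [LXCB26])**.** *After a legal move on a false claim, the set $B$ of false children has $t(B)\ge1$.*

*Proof.* Flipping $z$ on $B$ gives the true answers, on which $\phi$ equals $L(\hat x)\ne\phi(z)$. So $B$ is sensitive. ∎

**Definition 3.3.** A *plan* is a tree of claims in which each node above level $0$ is assigned either a legal move or a concession. Fix $\varepsilon\in[0,1)$, $\eta\ge0$ and $R\ge1$. A level-$0$ node is *reliable* if its claim is true. A higher node with budget $C$ is reliable if it is assigned a move whose set $U$ of unreliable children satisfies
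$$\sum_i t_i\le R,\qquad t(U)\le\varepsilon,\qquad\sum_{i\in U}t_iC_i\le\eta C .$$
The plan is *$(\varepsilon,\eta,R)$-reliable* if its root is reliable.

Alice need not know which nodes are reliable. By Lemma 3.2 and induction, reliable claims are true. The $\varepsilon$-reliable arguments of Section 1.1 are the special case in which every level-$k$ budget is $\rho^k$, with $R=\rho$ and $\eta=\varepsilon/\rho$.

## 4 Protocol

### 4.1 Budgeted debate

> **Budgeted Debate Protocol**
>
> **Initialization.** Alice announces a level-$d$ claim $(x,A(x),C)$.
>
> **At level $k=d,\dots,1$,** with current claim $(\hat x,A,C)$:
>
> 1. Alice gives a decomposition and child claims $(y_i,z_i,C_i)$. She loses unless the decomposition is admissible and $\phi(z)=A$.
> 2. Bob finds a cover $t$ minimizing $S=\sum_it_iC_i$. If $S>C$, which he can certify by LP duality, Alice loses. If $S=0$, she wins.
> 3. Bob selects child $i$ with probability $t_iC_i/S$, and the debate continues on its claim.
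>
> **At level $0$.** The judge queries $\mathcal O$. Alice wins if and only if the current claim is true.

With budget $\rho^k$ at every level-$k$ node, this is FBS debate.

**Theorem 4.1 (Completeness).** *Let $\mathcal T$ be a decomposition tree for $x$. Suppose numbers $C_u\ge1$ are such that each internal node $u$, with children $u_1,\dots,u_q$, has a cover $t$ of $\phi_u$ at $z_u$ with $\sum_it_iC_{u_i}\le C_u$. Then Alice beats every Bob by announcing the true answers and these budgets. If the leaf queries are distinct and no $\phi_u$ is constant, she may take $C_u=\rho_u$.*

*Proof.* Under the first hypothesis no losing condition can occur.

For the second statement we use the factorization argument of [GSS16]. Every $F_u$ is non-constant, so $\rho_u\ge1$. Let $w$ be an optimal cover of $F_u$. Let $H_i$ be a sensitive block of $F_{u_i}$ of least $w$-weight, and put $t_i=w(H_i)$.

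If $B$ is sensitive for $\phi_u$ at $z_u$, then the disjoint union $\bigcup_{i\in B}H_i$ is sensitive for $F_u$. Hence $t(B)\ge1$, and $t$ is a cover. If $t_i>0$, then $w/t_i$ restricted to the leaves below $u_i$ is a cover of $F_{u_i}$. So these leaves carry $w$-weight at least $t_i\rho_{u_i}$. Summing over $i$ gives $\sum_it_i\rho_{u_i}\le\rho_u$. ∎

**Theorem 4.2 (Soundness).** *If Alice announces a false claim with budget $C$ and Bob follows the protocol, she loses with probability at least $1/C$, whatever her strategy.*

*Proof.* We use induction on the level. At level $0$ she loses with probability $1\ge1/C$. At a higher level, suppose she does not lose in steps 1 and 2. Then her message together with $t$ is a legal move. By Lemma 3.2 her false children $B$ satisfy $t(B)\ge1$, and in particular $S>0$. She loses with probability at least
$$\sum_{i\in B}\frac{t_iC_i}{S}\cdot\frac1{C_i}\ \ge\ \frac1S\ \ge\ \frac1C .\qquad∎$$

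This proves Theorem 1.1. To see the gain, take a chain in which each claim is the AND of the next claim and a side fact. Pad each side fact down to level $0$ by steps that copy one child, and let all leaves be true. The tree computes the AND of $d+1$ leaves, so $\rho_{\mathcal T}=d+1$. FBS debate reaches the end of the chain with probability only $2^{-d}$, and it misses an error placed there on all other runs.

### 4.2 Audited debate

Fix $\varepsilon,\eta,R$ and choose $\delta\in(0,1)$ and $\gamma\in(0,1/4]$. The protocol has two modes.

| | Plain mode | Rewinding mode |
|---|---|---|
| Review length $N$ | $\big\lceil\frac{12}{\delta}\ln\frac R{\gamma\delta}\big\rceil$ | $\big\lceil\frac{12}{\gamma^2\delta}\ln\frac R{\gamma\delta}\big\rceil$ |
| Strike rule $h(v)$ for $v\ge\delta/2$ | $1$ | $\min\{1,\delta/v\}$ |
| Strike bound $\bar\beta$ | $1$ | $(1+3\gamma)\delta$ |

In both modes $h(v)=0$ for $v<\delta/2$. Put
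$$s=\ln\frac1{1-\delta},\qquad\beta=(1-2\gamma)\delta,\qquad\theta=\frac{\varepsilon\bar\beta+\gamma\delta}{\beta},\qquad K=\frac N\gamma .$$
We require $\theta<1$. Note that $s\ge\delta$ and $K\ge48/\delta$. Put also
$$J=\ln\frac1\theta,\qquad\lambda=\frac1{\beta(1-\theta)},\qquad\Gamma=\gamma+\frac{s}{\beta\,\psi(\theta)}\Big(1+\gamma+\frac{2\eta N^2}{\gamma}\Big)\ \ge 1.\tag{1}$$

The *allowance* of a level-$k$ claim with budget $C$ is $W=2s\,\Gamma^kC$. We charge $1$ for each oracle query and $\gamma s$ for each audit started. The charge of an audit includes that of all audits inside it. The judge tosses all coins, and Alice may see each outcome once it is tossed.

> **Audited Debate Protocol**
>
> **Audit of a claim with allowance $W$.** If at any point the next charge would take this audit's total above $KW$, the audit stops and *fails*. We call this its *cap*. Subject to the cap:
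>
> - **At level $0$,** query $\mathcal O$ with probability $\delta$, and fail if the answer contradicts the claim. Otherwise *pass*.
> - **At level $k\ge1$,** Alice makes a move. Fail if she concedes, or if the judge's checks or an objection by Bob show that the move is illegal. Otherwise set $\ell\leftarrow s$ and repeat the following *batch* until $\ell=0$, then pass:
>   1. For each $i$, run an independent $\mathrm{Poisson}(\lambda\ell t_i)$ number of trials on child $i$.
>   2. Set $\ell\leftarrow J\cdot(\text{number of strikes in these trials})$.
>
> **Trial on a claim.** Audit the claim. If the audit fails, *review* the claim: audit it $N$ more times, let $v$ be the fraction of these audits that fail, and record a *strike* with probability $h(v)$. In rewinding mode, each audit in the trial starts from Alice's state at the beginning of the trial.
>
> **The debate.** Alice announces $(x,A(x),C)$, with allowance $W$. A *session* consists of $n_0=\lceil2/\delta\rceil$ audits of this claim, and is cut off if its charge would exceed $8n_0W$. Alice wins the session if it is not cut off and all its audits pass. She wins the debate if she wins more than half of $r$ sessions.

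**Theorem 4.3.** *In either mode the following hold.*

- *(Completeness) If Alice follows an $(\varepsilon,\eta,R)$-reliable plan, she wins against every Bob with probability at least $1-e^{-r/8}$.*
- *(Soundness) If $A(x)\ne L(x)$ and Bob objects to every invalid cover, Alice wins with probability at most $e^{-r/8}$, whatever her strategy.*
- *(Cost) The debate makes at most $48r(s/\delta)\Gamma^dC$ oracle queries and asks Alice for at most $48r\,\Gamma^dC/(\gamma\delta)$ moves.*

We analyze each audit on its own, since an enclosing cap can only interrupt it. When Alice follows a plan, Bob has no valid objection and so no influence. Repeated audits of a node are then independent and identically distributed.

We use the Chernoff bounds for $X\sim\mathrm{Bin}(N,p)$:
$$\Pr[X\le Np/2]\le e^{-Np/8},\qquad\Pr[X\ge2Np]\le e^{-Np/3},\qquad\Pr[|X-Np|>\gamma Np]\le2e^{-\gamma^2Np/3}.$$

**Lemma 4.4 (Trials).** *Consider a trial, conditioned on any history.*

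1. *Suppose Bob is honest and an audit of the claim fails with probability at least $\delta$ from every state of Alice. Then the strike probability is at least $\beta$.*
2. *If Alice follows a plan, the strike probability is at most $\bar\beta$.*
3. *If Alice follows a plan and an audit fails with probability at most $1/K$, the strike probability is at most $\gamma\delta/R$.*

*Proof.* For part 3, note that $1/K\le\delta/4$ and that a strike requires $v\ge\delta/2$. The strike probability is therefore at most
$$\Pr[\mathrm{Bin}(N,\delta/4)\ge N\delta/2]\le e^{-N\delta/12}\le\gamma\delta/R .$$

In plain mode, part 2 is trivial. For part 1, the first audit fails with probability at least $\delta$. Given this, the number of failures in the review stochastically dominates $\mathrm{Bin}(N,\delta)$. So the strike probability is at least $\delta(1-e^{-N\delta/8})\ge\delta(1-\gamma)\ge\beta$.

In rewinding mode, all audits in the trial start from the same state. They are therefore independent with a common failure probability $p$, and the strike probability is $p\,\mathbb E[h(v)]$. If $p<\delta$, part 2 is immediate and part 1 does not apply. So let $p\ge\delta$. Then $|v-p|\le\gamma p$ except with probability at most $2e^{-\gamma^2N\delta/3}\le2(\gamma\delta)^4\le\gamma\delta$. When $|v-p|\le\gamma p$, we have $v\ge\delta/2$ and
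$$\frac{\delta}{(1+\gamma)p}\le h(v)\le\frac{\delta}{(1-\gamma)p}.$$
Consequently
$$\beta\le\frac{(1-\gamma)\delta}{1+\gamma}\le p\,\mathbb E[h(v)]\le\frac{\delta}{1-\gamma}+\gamma\delta\le\bar\beta .\qquad∎$$

**Lemma 4.5 (Completeness of an audit).** *If Alice follows a plan, an audit of a reliable node with allowance $W$ has expected charge at most $W$ and fails with probability at most $1/K$.*

*Proof.* We use induction on the level $k$. Switch off the cap of this audit, keeping the caps of the audits inside it. We show that the modified audit passes almost surely and has expected charge at most $W$. The cap can only reduce the charge, and by Markov's inequality it is reached with probability at most $1/K$. The lemma then follows.

At level $0$ the claim is true, and the expected charge is $\gamma s+\delta\le2s\le W$.

Let $k\ge1$, and let $\ell_0=s,\ell_1,\ell_2,\dots$ be the successive values of $\ell$, extended by zeros. By the induction hypothesis, part 3 of Lemma 4.4 applies to the reliable children. Part 2 applies to the others. So the expected number of strikes in a batch with parameter $\ell$ is at most
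$$\lambda\ell\Big(\varepsilon\bar\beta+R\cdot\frac{\gamma\delta}R\Big)=\frac{\theta\,\ell}{1-\theta}.$$
Therefore
$$\mathbb E[\ell_{j+1}]\le\frac{\theta\ln(1/\theta)}{1-\theta}\,\mathbb E[\ell_j]=\Big(1-\frac{\psi(\theta)}{1-\theta}\Big)\mathbb E[\ell_j].$$
Summing the geometric series gives
$$\lambda\sum_{j\ge0}\mathbb E[\ell_j]\le\lambda s\,\frac{1-\theta}{\psi(\theta)}=\frac{s}{\beta\,\psi(\theta)}.\tag{2}$$
For $j\ge1$, each nonzero $\ell_j$ is at least $J$. So the loop ends almost surely, and the modified audit passes.

Let $W_i=2s\Gamma^{k-1}C_i$ be the allowance of child $i$. A trial on a reliable child has expected charge at most $W_i+\frac1K\cdot NW_i=(1+\gamma)W_i$. A trial on any child has charge at most $(N+1)KW_i\le2N^2W_i/\gamma$, because of the child's cap.

We have $\sum_it_iC_i\le C$ and $\sum_{i\in U}t_iC_i\le\eta C$. So a batch with parameter $\ell$ has expected charge at most
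$$\lambda\ell\cdot2s\Gamma^{k-1}C\Big(1+\gamma+\frac{2\eta N^2}\gamma\Big).$$
Sum over batches using (2), and add the starting charge $\gamma s\le\gamma\cdot2s\Gamma^{k-1}C$. By (1), the total is at most $2s\Gamma^kC=W$. ∎

**Lemma 4.6 (Soundness of an audit).** *If Bob is honest, an audit of a false claim fails with probability at least $\delta$, from every state of Alice and for every strategy.*

*Proof.* We use induction on the level. Level $0$ is immediate. At a higher level we may assume that the move is legal. We may also switch off this audit's cap and extend Alice's strategy arbitrarily, since this can only help her.

Let $B$ be the set of false children, so that $t(B)\ge1$ by Lemma 3.2. Condition on the history before batch $j$. The number $Y$ of trials on $B$ in that batch is Poisson with mean at least $\lambda\ell_j$. By the induction hypothesis and part 1 of Lemma 4.4, each of these trials gives a strike with probability at least $\beta$, conditioned on everything before it. Each strike multiplies $e^{-\ell_{j+1}}$ by $e^{-J}=\theta$. Hence
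$$\mathbb E\big[e^{-\ell_{j+1}}\mid\text{history}\big]\le\mathbb E\big[(1-\beta(1-\theta))^{Y}\big]\le e^{-\lambda\ell_j\beta(1-\theta)}=e^{-\ell_j}.$$
It follows that $\Pr[\ell_j=0]\le\mathbb E[e^{-\ell_j}]\le e^{-s}=1-\delta$ for every $j$. The events $\{\ell_j=0\}$ increase with $j$, and the audit passes only if one of them occurs. ∎

*Proof of Theorem 4.3.* We have $n_0\le3/\delta$. By Lemma 4.5 and Markov's inequality, a reliable plan loses a session with probability at most $n_0/K+1/8\le1/4$. By Lemma 4.6, a false claim wins a session with probability at most $(1-\delta)^{n_0}\le e^{-2}<1/4$. Both bounds hold conditioned on earlier sessions. Hoeffding's inequality and stochastic domination give the error bound $e^{-r/8}$.

A session has charge at most $8n_0W\le48(s/\delta)\Gamma^dC$. Each query accounts for a charge of $1$, and each move for a charge of $\gamma s$. ∎

It remains to choose the parameters.

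**Corollary 4.7.** *Let $\omega>0$ satisfy $\omega\ge\eta\ln^2(eR)$. One can choose $\delta$ and $\gamma$ so that:*

1. *in plain mode, $\Gamma\le1+O(\omega^{1/5})$, provided $\varepsilon\le\omega$ and $\omega$ is below an absolute constant;*
2. *in plain mode, $\Gamma=O_\varepsilon(1+\omega)$;*
3. *in rewinding mode, $\Gamma\le(1+O_\varepsilon(\omega^{1/9}))/\psi(\varepsilon)$, provided $\omega$ is small enough in terms of $\varepsilon$.*

*In cases 1 and 3 we have $s/\delta=O(1)$, and in case 2 we have $s/\delta=O_\varepsilon(1)$. In particular, $O(C)$ queries give constant error when $\varepsilon\le\omega=O(d^{-5})$ and $d$ is large.*

*Proof.* When $\delta=\gamma$, we have $s/\beta=1+O(\gamma)$ and $\ln(R/\gamma^2)=O(\ln(eR)\ln(1/\gamma))$.

For part 1, take $\delta=\gamma=\omega^{1/4}$. Then $\theta\le(\gamma^3+\gamma)/(1-2\gamma)=O(\gamma)$, so $\psi(\theta)=1-O(\gamma\ln(1/\gamma))$. Also
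$$\eta N^2/\gamma=O(\omega\gamma^{-3}\ln^2(1/\gamma))=O(\gamma\ln^2(1/\gamma)).$$
By (1), $\Gamma=1+O(\gamma\ln^2(1/\gamma))$.

For part 2, take $\delta=(1+\varepsilon)/2$ and $\gamma=(1-\varepsilon)/16$. Then $\varepsilon/\delta\le1-8\gamma$, so $\theta\le(1-7\gamma)/(1-2\gamma)<1$. Also $N=O_\varepsilon(\ln(eR))$, and the bound follows from (1).

For part 3, take $\delta=\gamma=\omega^{1/8}$. Then $\theta=\varepsilon+O(\gamma)<1$. Since $\psi'=\ln$, we get $\psi(\theta)\ge\psi(\varepsilon)-O(\gamma\ln(1/\gamma))$. Finally,
$$\eta N^2/\gamma=O(\omega\gamma^{-7}\ln^2(1/\gamma))=O(\gamma\ln^2(1/\gamma)),$$
and the bound again follows from (1). ∎

*Proof of Theorem 1.2.* Take $r=9$, $C=\rho^d$, $R=\rho$ and $\eta=\varepsilon/\rho$, and reject any larger announced budget. Then $\eta\ln^2(eR)=\varepsilon\ln^2(e\rho)/\rho$. This is at most $2\varepsilon$ and tends to $0$ as $\rho\to\infty$. Apply Corollary 4.7 with $\omega=2\varepsilon$ for parts 1 and 2, and with $\omega=\varepsilon\ln^2(e\rho)/\rho$ for part 3. ∎

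**Remark 4.8.** As in [BIP24], the oracle queries can be moved from the judge to the debaters. Bob reports each answer, and Alice checks it. If she disputes a report, the judge makes that one query and the debater who is wrong loses.

## 5 Lower Bound

**Adaptive checker.** Following [LXCB26], we merge Bob and the judge into one randomized *checker*. It sees the whole tree, may interact freely with Alice, and makes at most $m$ adaptive oracle queries. The value of a node under an oracle is obtained by evaluating the tree from the leaves up.

The optimality of budgeted debate follows from a known bound.

**Theorem 5.1** ([LXCB26, Theorem 5.3])**.** *Suppose the leaf queries of $\mathcal T$ are distinct and $\rho_{\mathcal T}>0$ under a reference oracle. For every $m$-query checker, there is an oracle with the opposite root value under which the acceptance probability changes by at most $m/\rho_{\mathcal T}$. Alice uses the same strategy under both oracles.*

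One run of budgeted debate attains this bound for $m=1$. Moreover, $O(\rho_{\mathcal T})$ runs give constant advantage. The rest of this section proves Theorem 1.3.

**Setup.** Take the complete $q$-ary tree of depth $d$ with distinct leaf queries. Each aggregator outputs $1$ exactly when fewer than $q/\rho$ of its inputs are $0$. Alice's plan claims $1$ everywhere, with $t_i=\rho/q$ and budget $\rho^k$ at level $k$. These moves are legal. An internal node is reliable exactly when at most $\varepsilon q/\rho$ of its children are unreliable.

The plan does not depend on the oracle, so the checker can simulate Alice and any rewinding. Any oracle queries made on her behalf are counted in $m$. We must bound $m$ for a checker that accepts with probability at least $2/3$ when the root is reliable, and at most $1/3$ when the root has value $0$.

The argument uses two lemmas. The first shows that random corruption contracts information, and the second shows that having many children to choose from does not restore it. Write $D(\cdot\|\cdot)$ for relative entropy in nats.

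**Lemma 5.2 (Contraction).** *Let $P,Q$ have the same finite support, and let $P_u=(1-u)P+uQ$. For $0<a<b<1$ and $\kappa=b\,\psi(a/b)$,*
$$D(P_a\|P_b)\le\Big(1+\frac{1-b}{\kappa}\Big)^{-1}D(P\|Q).$$

*Proof.* We use a standard integral representation of relative entropy (cf. [NS20]). Let $X=Q/P-1$, so that $X>-1$ and $\mathbb E_PX=0$. Define
$$G(u)=\mathbb E_P\Big[\frac{uX^2}{1+uX}\Big],\qquad u\in[0,1].$$
This function is nonnegative. It is also nondecreasing, since $G'(u)=\mathbb E_P[X^2/(1+uX)^2]$. For $0\le c<u\le1$,
$$\frac{d}{du}D(P_c\|P_u)=\mathbb E_P\Big[X-\frac{(1+cX)X}{1+uX}\Big]=\Big(1-\frac cu\Big)G(u).$$
Hence
$$D(P\|Q)=\int_0^1G(u)\,du,\qquad\Delta:=D(P_a\|P_b)=\int_a^b\Big(1-\frac au\Big)G(u)\,du .$$
Thus $\Delta\le\int_0^bG$. Since $\int_a^b(1-a/u)\,du=\kappa$, we also have $\Delta\le\kappa\,G(b)$. Therefore
$$D(P\|Q)\ge\int_0^bG+(1-b)G(b)\ge\Delta+\frac{1-b}\kappa\Delta .\qquad∎$$

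Let $\mu,\nu$ be distributions of full support on a Boolean cube. For a deterministic decision tree $\mathcal A$, let $\mathcal A(\mu)$ be the distribution of the leaf it reaches on an input drawn from $\mu$. The *information rate* $I(\mu,\nu)$ is the least number such that every $\mathcal A$ satisfies
$$D(\mathcal A(\mu)\|\mathcal A(\nu))\le I(\mu,\nu)\cdot\mathbb E_\mu[\text{number of queries of }\mathcal A].$$

**Lemma 5.3 (Products).** $I(\mu^{\otimes q},\nu^{\otimes q})\le I(\mu,\nu)$.

*Proof.* A leaf of $\mathcal A$ corresponds to partial assignments $\sigma_1,\dots,\sigma_q$ to the $q$ blocks of the input. Its probabilities under the two products are $\prod_i\mu(\sigma_i)$ and $\prod_i\nu(\sigma_i)$. So the divergence equals
$$\sum_i\mathbb E_{\mu^{\otimes q}}\Big[\ln\frac{\mu(\sigma_i)}{\nu(\sigma_i)}\Big].$$
In the $i$th term, condition on all blocks other than $i$. Then $\mathcal A$ becomes a decision tree $\mathcal A'$ on block $i$, whose leaf is described by $\sigma_i$. Block $i$ still has law $\mu$. The conditional expectation is therefore $D(\mathcal A'(\mu)\|\mathcal A'(\nu))$. This is at most $I(\mu,\nu)$ times the conditional expected number of queries to block $i$. Average over the other blocks and sum over $i$. ∎

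*Proof of Theorem 1.3.* For a small $\zeta\in(0,1/20]$, put
$$a=\frac\varepsilon\rho-2\zeta>0,\qquad b=\frac1\rho+2\zeta\le0.6,\qquad\Lambda'=(1-a)\Big(1+\frac{1-b}{b\,\psi(a/b)}\Big).$$
As $\zeta\to0$ we have $\Lambda'\to\Lambda^*$. Fix $\zeta$ with $\Lambda'\ge\Lambda$, and then fix $q$ with $e^{-2\zeta^2q}\le\zeta$.

Define distributions on the leaf values of a depth-$k$ tree. Let $\mu_0$ be the constant $1$, let $\nu_0$ be the constant $0$, and set
$$\mu_k=\big((1-a)\mu_{k-1}+a\nu_{k-1}\big)^{\otimes q},\qquad\nu_k=\big((1-b)\mu_{k-1}+b\nu_{k-1}\big)^{\otimes q}.$$
For $k\ge1$ both have full support.

We claim that the root is unreliable with probability at most $\zeta$ under $\mu_k$, and has value $1$ with probability at most $\zeta$ under $\nu_k$. This is clear for $k=0$. Suppose it holds for $k-1$. Under $\mu_k$, the children are independently unreliable with probability at most $a+\zeta=\varepsilon/\rho-\zeta$. Under $\nu_k$, they independently have value $0$ with probability at least $b(1-\zeta)\ge1/\rho+\zeta$. Hoeffding's inequality bounds each failure probability by $e^{-2\zeta^2q}\le\zeta$, proving the claim.

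The checker's acceptance probabilities under $\mu_d$ and $\nu_d$ thus differ by at least $\frac23(1-\zeta)-(\frac13+\zeta)\ge\frac14$. By Pinsker's inequality, the divergence between its two output distributions is at least $1/8$.

Now let $I_k=I(\mu_k,\nu_k)$. Lemma 5.3, applied to single bits, gives
$$I_1\le a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}\le\ln\frac1{1-b}\le1 .$$
For $k\ge2$, consider a decision tree $\mathcal A$ on the leaves below one child. Apply Lemma 5.2 with $P=\mathcal A(\mu_{k-1})$ and $Q=\mathcal A(\nu_{k-1})$. The expected number of queries under $(1-a)\mu_{k-1}+a\nu_{k-1}$ is at least $1-a$ times that under $\mu_{k-1}$. So the two mixtures have information rate at most $I_{k-1}/\Lambda'$. Lemma 5.3 then gives $I_k\le I_{k-1}/\Lambda'$, and hence $I_d\le\Lambda^{-(d-1)}$.

Once its coins are fixed, the checker is a decision tree of depth at most $m$. By convexity and data processing, the divergence between its output distributions is at most $mI_d$. Therefore $m\ge\Lambda^{d-1}/8$. ∎

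Two consequences follow. First, $\Lambda^*\ge(1-1/\rho)^2\rho/\psi(\varepsilon)$, which matches part 3 of Theorem 1.2. Second, $\psi(\varepsilon)\le(1-\varepsilon)^2$ gives $1/\psi(\varepsilon)\ge1+2\varepsilon$. For $\varepsilon\le1/2$ and $\rho\ge2$ we obtain
$$\Lambda^*\ge\Big(1-\frac\varepsilon\rho\Big)\big(\rho+2(\rho-1)\varepsilon\big)\ge\rho+\varepsilon\Big(2\rho-4+\frac1\rho\Big)\ge\rho\Big(1+\frac\varepsilon4\Big).$$
So for fixed $\rho$, a cost of $O(\rho^d)$ at all widths requires $\varepsilon=O(1/d)$.

## 6 Discussion and Open Problems

Worst-case debate does not need an infallible honest debater. She can be wrong on a constant fraction of the sub-claims at every level and still be distinguished from a liar who makes exponentially fewer errors at the leaves. Our protocols remain subject to the black-box barrier $\rho_{\mathcal T}$, which budgeted debate attains exactly.

Two computational costs remain. As in FBS debate, finding or checking a cover can take time exponential in $q$, and in audited debate Alice must supply the covers herself. The optimal budgets also depend on entire subtrees. Any locally consistent budgets are safe to use, but Alice may be unable to find the best ones.

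Several questions are open. Is the constant $1/\psi(\varepsilon)$ achievable without rewinding? Where between $d^{-5}$ and $1/d$ does tolerance begin to raise the cost above $O(\rho^d)$? Finally, when different branches share leaves, $\rho_{\mathcal T}$ can be smaller than any locally consistent budget. It would be interesting to know when efficient debaters can exploit this.

## References

- [Aar08] S. Aaronson. Quantum certificate complexity. *J. Comput. Syst. Sci.* 74(3), 2008.
- [Bar20] B. Barnes. Debate update: Obfuscated arguments problem. AI Alignment Forum, 2020.
- [BB20] S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. FOCS 2020. arXiv:2002.10809.
- [BIP24] J. Brown-Cohen, G. Irving and G. Piliouras. Scalable AI safety via doubly-efficient debate. ICML 2024.
- [BIP+26] J. Brown-Cohen, G. Irving, G. Piliouras, L. Chen, J. Li and Z. Xun. Avoiding obfuscation with prover-estimator debate. arXiv:2506.13609v2, 2026.
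- [CKX26] L. Chen, Y. T. Kalai and Z. Xi. How to avoid debate: Scalable AI safety via doubly-efficient interactive proofs. arXiv:2607.03561, 2026.
- [ES99] W. Evans and L. Schulman. Signal propagation and noisy circuits. *IEEE Trans. Inf. Theory* 45(7), 1999.
- [FRPU94] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.* 23(5), 1994.
- [GKRX26] Z. Guan, Y. T. Kalai, R. Rothblum and Z. Xi. Efficient scalable oversight via rewinding. arXiv:2610.40535, 2026.
- [GSS16] J. Gilmer, M. Saks and S. Srinivasan. Composition limits and separating examples for some Boolean function complexity measures. *Combinatorica* 36(3), 2016. Numbering follows arXiv:1306.0630.
- [ICA18] G. Irving, P. Christiano and D. Amodei. AI safety via debate. arXiv:1805.00899, 2018.
- [LXCB26] J. Li, Z. Xun, L. Chen and J. Brown-Cohen. How to have a sensitive debate: An instance-optimal protocol for AI debate. arXiv:2610.02557, 2026.
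- [NS20] T. Nishiyama and I. Sason. On relations between the relative entropy and χ²-divergence, generalizations and applications. *Entropy* 22(5), 2020.
- [SW26] M. Springer and E. van Wijland. Efficient prover-estimator debate. arXiv:2612.35987, 2026.
- [Tal13] A. Tal. Properties and applications of Boolean function composition. ITCS 2013.
- [Wal45] A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.* 16(2), 1945.
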